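# Minimax Classification Under Local Differential Privacy with Noised Data and Binary Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Qin and Bai (2026) proposed a two-stage design for classification under local differential privacy (LDP). Some clients release noised data, and each remaining client reports one privatized bit saying whether a proposed classifier is correct. We determine what this design can achieve for functional linear classifiers when the proposals may be adaptive. Either stage alone can require exponentially many clients, yet the two together require only polynomially many. With $n$ clients, privacy budget $\varepsilon$ and margin $\gamma$, our protocol has error $\tilde O\{\gamma^{-3}(n\varepsilon^2)^{-1/2}\}$. We prove that the exponents cannot be improved, whatever mechanism the first stage uses. In the functional logistic model with bounded slope, the protocol has excess risk $O\{(n\varepsilon^2)^{-1/6}\}$, which is optimal among all sequentially interactive LDP protocols. With evaluations alone, the exact rate in that model is $1/\log^2(n\varepsilon^2)$. The protocol rests on a convex proper loss whose even part is quadratic, so the first stage has to supply only unlabeled second moments.

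## 1 Introduction

In the local model of privacy, a server learns from records that it never sees. Every record passes through a randomized channel before it leaves its owner.

**Definition 1 ($\varepsilon$-LDP; Kasiviswanathan et al., 2011).** A channel $Q$ is $\varepsilon$-LDP if $Q(B\mid u)\le e^\varepsilon Q(B\mid u')$ for all records $u,u'$ and all measurable sets $B$.

Qin and Bai (2026) build classifiers from two simple kinds of report. *Training clients* release perturbed records once. *Evaluation clients* receive a classifier and say, through randomized response, whether it labels their own record correctly. The server reverses the classifiers that do badly and averages the results.

Their experiments show substantial gains. Their risk bounds, however, contain the total variation distance between the clean and perturbed feature distributions, which does not decrease with the sample size. Three questions therefore remain open. Can the design reach the Bayes risk of the clean distribution efficiently? Does it need both stages? How much does it lose against a server that may ask any private question?

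There is reason for doubt. One round of noised data cannot efficiently learn large-margin linear classifiers (Dagan and Feldman, 2020), and accuracy feedback cannot efficiently learn even conjunctions (Feldman, 2011). We show that the combination escapes both obstacles. Write $N=n\varepsilon^2$, and let $R$ bound the norm of the logistic slope. Our contributions are as follows.

1. **The two stages together are efficient.** We give a reversal-and-averaging protocol with error $\tilde O(\gamma^{-3}N^{-1/2})$ under margin $\gamma$ and excess risk $O(RN^{-1/6})$ in the logistic model (Theorem 3). The covariate distribution on the unit ball is arbitrary and unknown. Training clients send one bit and never use their labels.
2. **The protocol has the optimal exponents for the design.** A lower bound matches these exponents for every training mechanism and every adaptive sequence of evaluations (Theorem 4).
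3. **The comparison with other protocols is exact.** Evaluations alone have minimax rate $R/\log^2N$ for large $N$ (Theorem 5). Unrestricted sequential protocols have rate $R^{2/3}N^{-1/6}$ (Theorem 6).
4. **One unlabeled round permits boosting.** Whatever evaluations can learn slightly better than chance, the two stages can learn to any accuracy at polynomial cost (Corollary 7).

Section 2 discusses earlier work. Section 3 sets up the problem and presents the protocol. Section 4 states the guarantees, and Section 5 concludes. All proofs are in Appendix A.

## 2 Related Work

**Classification Under LDP.** Berrett and Butucea (2019) and Ma and Yang (2024) obtain nonparametric minimax rates, and Györfi et al. (2026) treat predictors in metric spaces. Dufraiche et al. (2026) correct the bias of training on perturbed examples. Chen et al. (2025) give dimension-free rates for private linear regression. Our Theorem 6 is a classification counterpart of their result. It serves as a benchmark and uses the methods of Duchi et al. (2018), whose one-bit encoding of a vector we also adopt.

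**Limited Interaction.** Least squares can be solved from one release of low-order moments (Smith et al., 2017), but large-margin classification cannot. Dagan and Feldman (2020, Theorem 1 with $r=1/2$) prove that, for $\gamma\le1/4$, a non-interactive protocol needs $n\ge e^{-2\varepsilon}\exp(c\gamma^{-1/5})$ clients to guarantee expected error $1/2-\sqrt\gamma$ under margin $\gamma$.

The closest positive result is due to Daniely and Feldman (2019). They learn large-margin classifiers from non-adaptive labeled queries and *adaptive unlabeled* queries. An evaluation cannot answer an unlabeled query, so the present design needs the opposite arrangement. To our knowledge, neither an efficient protocol nor a matching lower bound was known for it.

**Accuracy Feedback.** An evaluation is a noisy correlational statistical query (Bshouty and Feldman, 2002). Such queries simulate all statistical queries when the whole covariate distribution is known (Feldman, 2008). For large-margin classifiers, we show that its second moments suffice. Feldman (2011) proves a superpolynomial lower bound when nothing is known about that distribution. Like his argument, ours hides the target in a signed measure.

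**Surrogate Losses.** Calibrated and proper losses are studied by Bartlett et al. (2006) and Reid and Williamson (2010). Patrini et al. (2016) split a loss into even and odd parts and exploit losses whose odd part is linear. We constrain the even part.

**Other Tools.** We use random projection (Arriaga and Vempala, 1999), hidden Gaussian directions (Diakonikolas et al., 2017), and their polynomial lifts (Diakonikolas and Kane, 2022). We also use the exchange of label noise for a reweighted covariate distribution (Chen et al., 2020), and multiplicative weights over a synthetic distribution (Hardt and Rothblum, 2010).

## 3 Training and Evaluation under LDP

### 3.1 Data and Notation

The $n$ clients hold independent copies of $(X,Y)\sim P$, where $X$ lies in the unit ball of $L^2[0,1]$ and $Y\in\{-1,1\}$. Put $m(x)=\mathbb E(Y\mid X=x)$, and define the signed measure $\mu(f)=\mathbb E\{Yf(X)\}$. Its total variation norm is $\|\mu\|=\mathbb E|m(X)|$. A classifier $f$ takes values in $\{-1,1\}$ and has excess misclassification risk
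$$
\mathcal E(f)=\mathbb E\big[|m(X)|\,1\{f(X)m(X)<0\}\big]=\tfrac12\{\|\mu\|-\mu(f)\}.
$$

We consider two models.

- The **logistic model** $\mathcal L(R)$, $R\ge1$, requires $m(x)=\tanh(\langle\beta,x\rangle/2)$ for some $\|\beta\|\le R$.
- The **margin model** $\mathcal M(\gamma)$, $0<\gamma\le1$, requires $Y\langle\beta,X\rangle\ge\gamma$ almost surely for some $\|\beta\|\le1$. Here $\mathcal E$ is the misclassification rate.

Throughout, $0<\varepsilon\le1$, $N=n\varepsilon^2\ge3$ and $\operatorname{sign}(0)=1$. For a sign $b$, randomized response $\mathrm{RR}(b)$ returns $b$ with probability $e^\varepsilon/(1+e^\varepsilon)$ and $-b$ otherwise (Warner, 1965). It is $\varepsilon$-LDP and has mean $\tau b$, where $\tau=\tanh(\varepsilon/2)\in[\varepsilon/3,\varepsilon/2]$. The letters $c,C$ denote positive constants, which are universal unless stated otherwise.

Every protocol may use public randomness, contacts each client once, and may output any classifier. We distinguish three classes.

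- $\mathsf{Seq}$: each client uses an arbitrary $\varepsilon$-LDP channel, chosen from the earlier reports.
- $\mathsf{Eval}$: client $t$ reports $\mathrm{RR}\{Yf_t(X)\}$, where the classifier $f_t$ is chosen from the earlier reports.
- $\mathsf{TE}$ (train, then evaluate): a first group uses arbitrary $\varepsilon$-LDP channels, fixed before any report is seen. The other clients act as in $\mathsf{Eval}$, and the server may use the training reports to choose each $f_t$.

For a class $\Pi$ and a model $\mathcal P$, the minimax risk is $\mathfrak M_\Pi(\mathcal P)=\inf_\Pi\sup_{P\in\mathcal P}\mathbb E\,\mathcal E(\hat f)$. The single-server procedure of Qin and Bai belongs to $\mathsf{TE}$ and sends all its evaluations in one batch.

### 3.2 A Loss with a Quadratic Even Part

Evaluations measure only expectations of the form $\mathbb E\{Yf(X)\}$. The label-free part of a risk must therefore be estimated before the server knows which classifiers it will visit. This suggests making that part quadratic. Define
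$$
\ell(u)=\int_u^\infty\frac{v}{e^v-1}\,dv,\qquad \kappa(u)=\frac u2\coth\frac u2,\qquad \kappa(0)=1.
$$
For a real-valued score $F$, let $L(F)=\mathbb E\,\ell\{YF(X)\}$.

**Proposition 2.** *The loss $\ell$ is decreasing, $0\le\ell''\le1$, and $\ell(u)\ge1\{u\le0\}$. For $y\in\{-1,1\}$,*
$$
\frac{\partial}{\partial u}\ell(yu)=\frac u2-y\kappa(u),\qquad 1\le\kappa(u)\le1+\frac{|u|}2. \tag{1}
$$
*Every score satisfies $\mathcal E(\operatorname{sign}F)^2\le2\{L(F)-\inf L\}$, where the infimum is over all scores. In the logistic model, $F=\langle\beta,\cdot\rangle$ attains this infimum.*

For features $z=z(X)$, equation (1) gives
$$
\nabla_wL(\langle w,z\rangle)=\tfrac12\,\mathbb E(zz^\top)\,w-\mathbb E\{Y\kappa(\langle w,z\rangle)z\}. \tag{2}
$$
Training clients can supply the matrix in the first term without knowing $w$. Evaluation clients can supply the second term.

### 3.3 Reversal and Averaging with a Second-Moment Correction

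Let $(e_k)$ be an orthonormal basis and let $G(x)=\sum_kg_k\langle x,e_k\rangle$, with independent standard normal $g_k$. For each $x$ the series converges almost surely, and we set it to zero otherwise. With an independent $U$ uniform on $[-1,1]$, define the random weak classifier
$$
\sigma(x)=\operatorname{sign}\{G(x)\}\operatorname{sign}(\|x\|-U).
$$
Gaussian regression and the identity $\mathbb E\operatorname{sign}(a-U)=a$ for $|a|\le1$ give
$$
\mathbb E\{G(\beta)\sigma(x)\}=\sqrt{2/\pi}\,\langle\beta,x\rangle. \tag{3}
$$
The features are $z(x)=d^{-1/2}(\sigma_1(x),\dots,\sigma_d(x))$, built from $d$ independent copies $(G_j,U_j)$. Thus $\|z(x)\|=1$.

**Algorithm 1** (parameters $R\ge1$ and $d$). All vectors $g_t,g_t',g_t''\sim\mathcal N(0,I_d)$ and uniform variables $U_t'\in[-1,1]$ below are independent and public.

1. Draw the feature map $z$. Set $T=\lfloor n/2\rfloor$, $w_1=0$ and $\lambda=2\tau/(5\sqrt{dT})$.
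2. **Training.** For all $t\le T$ simultaneously, training client $t$ reports
$$a_t=\mathrm{RR}\{\operatorname{sign}\langle g_t,z(X)\rangle\operatorname{sign}\langle g_t',z(X)\rangle\}.$$
The server stores $S_t=\pi a_t\,g_tg_t'^\top/(2\tau)$.
3. **Evaluation and reversal.** For $t=1,\dots,T$, a new client receives
$$f_t(x)=\operatorname{sign}\langle g_t'',z(x)\rangle\,\operatorname{sign}\{\kappa(\langle w_t,z(x)\rangle)-2RU_t'\}$$
and reports $b_t=\mathrm{RR}\{Yf_t(X)\}$. Put $v_t=\sqrt{2\pi}\,R\,b_tg_t''/\tau$. Let $w_{t+1}$ be the projection of $w_t+\lambda(v_t-S_tw_t/2)$ onto the ball of radius $2R$.
4. **Averaging.** Put $\hat F(x)=T^{-1}\sum_{t\le T}\langle w_t,z(x)\rangle$ and return $\hat f=\operatorname{sign}\hat F$.

The direction $g_t''$ is kept when the client reports a correct prediction and reversed otherwise. The correction $S_tw_t/2$ turns this rule into stochastic gradient descent on $L$.

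**Laplace noise.** The training stage may instead release $\tilde z=z(X)+\delta$, with independent Laplace coordinates of scale $b=2\sqrt d/\varepsilon$. Then $S_t=\tilde z\tilde z^\top-2b^2I$ is again unbiased for $\mathbb E(zz^\top)$. With a smaller step size, the same proof gives a larger but still polynomial sample size.

## 4 Theoretical Guarantees for Classification under LDP

Our first result bounds the risk under the clean distribution.

**Theorem 3.** *Algorithm 1 is an $\varepsilon$-LDP protocol in $\mathsf{TE}$.*

*(a) For every distribution $P$, the choice $d=\lceil N^{1/3}\rceil$ gives*
$$
\mathbb E L(\hat F)\le\inf_{\|\beta\|\le R}L(\langle\beta,\cdot\rangle)+CR^2N^{-1/3}.
$$

*(b) If $P\in\mathcal L(R)$, the same choice gives $\mathbb E\,\mathcal E(\hat f)\le CRN^{-1/6}$.*

*(c) If $P\in\mathcal M(\gamma)$, the choices $R=2\gamma^{-1}\log N$ and $d=\lceil C_1\gamma^{-2}\log N\rceil$, with $C_1$ a large constant, give*
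$$
\mathbb E\,\mathcal E(\hat f)\le C\gamma^{-3}N^{-1/2}\log^{5/2}N.
$$

The next theorem shows that no other training mechanism, evaluation schedule or aggregation rule improves these exponents.

**Theorem 4.** *For every $\eta\in(0,1)$ there are $c_\eta,\gamma_\eta>0$ such that, for all $\gamma\le\gamma_\eta$ and $R\ge1$,*
$$
\mathfrak M_{\mathsf{TE}}(\mathcal M(\gamma))\ge c_\eta\min\{1,\gamma^{-3+\eta}N^{-1/2}\},\qquad
\mathfrak M_{\mathsf{TE}}(\mathcal L(R))\ge c_\eta\min\{1,RN^{-1/6-\eta}\}.
$$

Reaching a small error $\alpha$ under margin $\gamma$ thus takes $\gamma^{-6}\alpha^{-2}\varepsilon^{-2}$ clients, up to logarithms and an arbitrarily small power of $\gamma$.

The hard distribution has two hidden directions in $\mathbb R^d$, with $d\asymp\gamma^{-2}$. Evaluations cannot find the second direction, even when the first is known. Training reports can find it, but each carries only $O(\varepsilon^2/d^2)$ information about it, and nearly $d$ bits are needed.

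We next remove the training stage.

**Theorem 5.** *For all $R\ge1$,*
$$
c\min\Big\{\frac R{\log^2N},\frac1{\sqrt{\log N}}\Big\}\le\mathfrak M_{\mathsf{Eval}}(\mathcal L(R))\le\frac{CR}{\log^2N}.
$$
*The bounds match when $\log N\ge R^{2/3}$. Moreover, $\mathfrak M_{\mathsf{Eval}}(\mathcal M(\gamma))\ge c/\sqrt{\log N}$ whenever $\log N\le c\gamma^{-1/2}$.*

For example, fix $\varepsilon$ and ask for error $\gamma$ in $\mathcal M(\gamma)$, with $\gamma$ small. Training alone needs $\exp(c\gamma^{-1/5})$ clients by the theorem of Dagan and Feldman. Evaluation alone needs $\exp(c\gamma^{-1/2})$ by Theorem 5. Together they need $\tilde O(\gamma^{-8})$.

Finally, we allow arbitrary questions.

**Theorem 6.** *For all $R\ge1$, $\ \mathfrak M_{\mathsf{Seq}}(\mathcal L(R))\asymp\min\{1,R^{2/3}N^{-1/6}\}$.*

For bounded $R$, Algorithm 1 is therefore minimax optimal among all sequential protocols, up to a constant. In general it loses at most a factor of order $R^{1/3}$. Theorem 4 shows that this loss is inherent in the design, up to a factor $N^{\eta}$.

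The upper bound extends beyond linear models.

**Corollary 7.** *Let $\mathcal C$ be a class of classifiers on a finite set. Suppose that a protocol in $\mathsf{Eval}$ with $n_0$ clients has expected accuracy at least $1/2+a$, $a>0$, on every distribution labeled by a member of $\mathcal C$. Then for every $\alpha\in(0,1)$, a protocol in $\mathsf{TE}$ has expected error at most $\alpha$ on all these distributions, using $\operatorname{poly}(n_0/a)\,\alpha^{-2}\varepsilon^{-2}\log^5(2/\alpha)$ clients.*

## 5 Conclusion

Noised data and binary evaluations supply the two terms of the gradient (2). Their combination learns functional linear classifiers at polynomial cost, although each stage alone can need exponentially many clients. We have identified the optimal exponents for this design and compared them with the exact logistic rates of weaker and stronger protocols.

Our protocol chooses its evaluations adaptively, so the upper bounds do not apply to the single-batch procedure of Qin and Bai. The lower bounds assume that each client is contacted once. The subpolynomial gap between Theorems 3 and 4 remains open.

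## Appendix A. Theoretical Analysis

Finite-dimensional Euclidean spaces are identified with subspaces of $L^2[0,1]$. We use the standard bound
$$
\mathbb P(|\langle s,s'\rangle|>u)\le2e^{-du^2/2} \tag{4}
$$
for a fixed unit vector $s$ and a uniform unit vector $s'$ in $\mathbb R^d$.

### A.1 Auxiliary Results

**Lemma 8.** *For $\|\beta\|\le R$, put $w^\circ=\sqrt{\pi/(2d)}\,(G_j(\beta))_{j\le d}$ and $D(x)=\langle w^\circ,z(x)\rangle-\langle\beta,x\rangle$. For each $x$ and each $u>0$,*
$$
\mathbb ED(x)=0,\quad \mathbb ED(x)^2\le\frac{\pi R^2}{2d},\quad \mathbb P\{|D(x)|>Ru\}\le2e^{-cdu^2},\quad \mathbb P(\|w^\circ\|>2R)\le e^{-cd}.
$$

**Proof.** The quantity $\langle w^\circ,z(x)\rangle$ is an average of $d$ independent copies of $\sqrt{\pi/2}\,G(\beta)\sigma(x)$. By (3), each has mean $\langle\beta,x\rangle$. Each has absolute value $\sqrt{\pi/2}\,|G(\beta)|$ and is therefore sub-Gaussian with parameter $CR$. The last claim is a chi-squared tail bound, because $\pi/2<4$. ∎

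**Lemma 9.** *For every $\varepsilon$-LDP channel $Q$ there is a random function $F$ with $|F|\le1$ such that, for all input laws $P,P'$,*
$$
\mathrm{KL}(QP\,\|\,QP')\le11\varepsilon^2\,\mathbb E_F\{P(F)-P'(F)\}^2.
$$

**Proof.** Fix a record $u_0$. Let $q_o(u)\in[e^{-\varepsilon},e^\varepsilon]$ be the density of $Q(\cdot\mid u)$ with respect to $Q(\cdot\mid u_0)$ at the output $o$. Take $F=(q_o-1)/(2\varepsilon)$ with $o\sim Q(\cdot\mid u_0)$. Bound the KL divergence by the chi-squared divergence, whose denominator $P'(q_o)$ is at least $e^{-1}$. ∎

**Lemma 10.** *Let $\|\mu\|,\|\mu_0\|\le1$. Let $\mathbf P$ and $\mathbf P_0$ be the laws of the transcript and output of an evaluation stage whose reports have conditional means $\tau\mu(f_t)$ and $\tau\mu_0(f_t)$, respectively. Put $V=\tau^2\sum_t\{\mu(f_t)-\mu_0(f_t)\}^2$. For every $\Delta>0$,*
$$
\sup_B|\mathbf P(B)-\mathbf P_0(B)|\le\mathbf P_0(V>\Delta)+\sqrt\Delta.
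$$
*In particular, the left side is at most $2(\mathbf E_0V)^{1/3}$.*

**Proof.** Let $\mathbf P'$ use $\mu$ at step $t$ if the sum defining $V$, through step $t$, is at most $\Delta$. Otherwise let it use $\mu_0$. Two signs with means $a,b\in[-1/2,1/2]$ have KL divergence at most $\frac43(a-b)^2$. Hence $\mathrm{KL}(\mathbf P_0\|\mathbf P')\le\frac43\Delta$.

The laws $\mathbf P$ and $\mathbf P'$ agree on subsets of $\{V\le\Delta\}$. Pinsker's inequality therefore gives
$$
\mathbf P(B)\le\mathbf P'(B\cup\{V>\Delta\})\le\mathbf P_0(B)+\mathbf P_0(V>\Delta)+\sqrt\Delta.
$$
Apply this also to $B^c$. For the last claim, use Markov's inequality with $\Delta=(\mathbf E_0V)^{2/3}$. ∎

### A.2 Proof of Proposition 2

We have $\ell'(u)=-u/(e^u-1)=u/2-\kappa(u)$, and $\kappa$ is even. This gives (1), since $1\le v\coth v\le1+|v|$. Also,
$$
\ell''(u)=\frac{ue^u-e^u+1}{(e^u-1)^2}\ge0,\qquad \ell''(u)+\ell''(-u)=1,
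$$
so $\ell''\le1$. The loss is positive and decreasing, and $\ell(0)=\pi^2/6>1$.

Let $H_m(u)=\mathbb E\,\ell(Yu)$ when $\mathbb EY=m$. Then
$$
H_m'(u)=\kappa(u)\{\tanh(u/2)-m\},
$$
which identifies the minimizer in the logistic model. Since $H_m'(0)=-m$ and $H_m''\le1$, we have $H_m(m)\le H_m(0)-m^2/2$. If $um\le0$, convexity gives $H_m(u)\ge H_m(0)$. Consequently,
$$
L(F)-\inf L\ge\tfrac12\,\mathbb E\big[m^2\,1\{m\operatorname{sign}F<0\}\big]\ge\tfrac12\,\mathcal E(\operatorname{sign}F)^2.\qquad∎
$$

### A.3 Proof of Theorem 3

Each client sends one randomized response, and the training questions are fixed in advance. So the protocol is $\varepsilon$-LDP and lies in $\mathsf{TE}$.

Condition on the feature map and write $L(w)=L(\langle w,z\rangle)$. The iterate $w_t$ depends only on the first $t-1$ clients of each group and their public variables. For a unit vector $z$, $\mathbb E(g\operatorname{sign}\langle g,z\rangle)=\sqrt{2/\pi}\,z$. Moreover, $\kappa(\langle w_t,z\rangle)\le1+R\le2R$. It follows that
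$$
\mathbb E(S_t\mid w_t)=\mathbb E(zz^\top),\qquad \mathbb E(v_t\mid w_t)=\mathbb E_P\{Y\kappa(\langle w_t,z\rangle)z\}.
$$
By (2), $S_tw_t/2-v_t$ is unbiased for $\nabla L(w_t)$. Its root mean square norm is at most
$$
(\pi/2+\sqrt{2\pi})R\sqrt d/\tau\le M:=5R\sqrt d/\tau.
$$

For $\|w\|\le2R$, convexity and the projection step give
$$
\mathbb E\|w_{t+1}-w\|^2\le\mathbb E\|w_t-w\|^2-2\lambda\,\mathbb E\{L(w_t)-L(w)\}+\lambda^2M^2.
$$
Sum over $t$, note that $\lambda=2R/(M\sqrt T)$, and apply Jensen's inequality. This yields $\mathbb EL(\hat F)\le L(w)+2RM/\sqrt T$.

Fix $\|\beta\|\le R$. Take $w=w^\circ$ from Lemma 8 when $\|w^\circ\|\le2R$, and $w=0$ otherwise. Averaging over the features gives
$$
\mathbb EL(\hat F)\le\mathbb E\big[L(w^\circ)1\{\|w^\circ\|\le2R\}\big]+2e^{-cd}+CR^2\sqrt{d/N}. \tag{5}
$$

Since $\ell''\le1$ and $D(x)$ is centered, $\mathbb EL(w^\circ)\le L(\langle\beta,\cdot\rangle)+\pi R^2/(4d)$. This proves (a). Part (b) follows from Proposition 2 and Jensen's inequality.

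For (c), apply (5) to $R$ times a separating vector. The corresponding score has margin at least $2\log N$. By Lemma 8, $Y\langle w^\circ,z(X)\rangle\ge\log N$ except with probability $2e^{-cd\gamma^2}\le2/N$. On $\{\|w^\circ\|\le2R\}$ the loss is at most $CR^2$. Finally, $\ell(\log N)\le2(1+\log N)/N$. Every term of (5) is thus at most $C\gamma^{-3}N^{-1/2}\log^{5/2}N$, and $L(\hat F)$ bounds the misclassification rate. ∎

### A.4 Proof of Theorem 4

In this proof, constants may depend on $\eta$, and $d\ge d_0(\eta)$ is large.

**Step 1: a one-dimensional profile.** Let $q=\lceil20/\eta\rceil$. For $\theta\ge2$, put
$$
h(u)=-1\{u<1-\theta\}-1\{u\le-1-\theta\}+\omega(u)1\{0\le u\le1\}.
$$
Here $\omega$ is the polynomial of degree at most $q$ that makes $h$ orthogonal, under $\mathcal N(0,1)$, to all polynomials of degree at most $q$. It exists because the Gaussian moment matrix on $[0,1]$ is positive definite. The moments of the two indicators tend to zero as $\theta\to\infty$. We may therefore fix $\theta$ so that $|\omega|\le1$ on $[0,1]$.

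Then $|h|\le2$. The function $\varphi=1+h$ equals $-1$ for $u+\theta\le-1$, vanishes for $|u+\theta|<1$, and lies in $[0,2]$ for $u+\theta\ge1$. With $J=[1,1+1/(2\theta)]$, define
$$
\Phi(g,g')=1_J(g)\varphi(g')-1_J(-g)\varphi(-g'),\qquad \Phi_0(g)=1_J(g)-1_J(-g).
$$
The function $\Phi$ is odd, and $\operatorname{sign}(\Phi)(\theta g+g')\ge1/2$ wherever $\Phi\ne0$.

**Step 2: the hard distributions.** Let $v,s$ be independent uniform unit vectors in $\mathbb R^d$. Let $\xi,\xi'$ be independent $\mathcal N(0,I_d)$ vectors, and put
$$
g=\langle v,\xi\rangle,\quad g'=\langle s,\xi'\rangle,\quad A=\{\|\xi\|^2+\|\xi'\|^2\le4d\},\quad x=\frac{(\xi,\xi',0)}{2\sqrt d}.
$$
Note that $\mathbb P(A)\to1$. Put $x_0=(0,0,1)$, $\beta=(\theta v,s,1)/\sqrt{\theta^2+2}$ and $c_0=1/(4\sqrt{\theta^2+2})$.

Given $p,r\in(0,1]$ and an even function $\Psi(g,g')\ge r|\Phi|$, define $P_{v,s}$ as follows. With probability $1-p$, the record is $(x_0,1)$. Otherwise $(\xi,\xi')$ has density $1_A\Psi/Z$ with respect to the Gaussian law, the covariate is $x$, and the label has mean $r\Phi/\Psi$. By rotation invariance, the normalizer $Z$ does not depend on $(v,s)$. We use two choices.

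- **Margin model.** Take $d=\lfloor c_0^2/\gamma^2\rfloor$, $r=1$, $\Psi=|\Phi|$ and $p=\min\{1,d^{(3-\eta)/2}N^{-1/2}\}$. The vector $\beta$ has margin at least $c_0/\sqrt d\ge\gamma$.
- **Logistic model.** Take $d=\max\{d_0,\lceil N^{1/(3-\eta)}\rceil\}$, $p=1$ and $r=\min\{1,R/\sqrt d\}$. Put $\Psi=r\Phi/\tanh\{c_0r(\theta g+g')\}$, with $\Psi=0$ where $\Phi=0$. The law is logistic with slope $r\sqrt d\,\beta$, whose norm is at most $R$.

In both cases $\Psi\le C$ and $c\le Z\le C$. For the logistic choice this follows from $1/|u|\le1/|\tanh u|\le1+1/|u|$. In both cases we also have
$$
p^2N\le d^{3-\eta}. \tag{6}
$$
It suffices to show that the expected excess risk, averaged over $(v,s)$, is at least $c\,pr$.

**Step 3: training reveals little about $s$.** We claim the following. If $K(g,g')$ is bounded and $\mathbb E\{K(g,g')g'\}=0$, then every function $F(\xi,\xi')$ bounded by one satisfies
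$$
\mathbb E_v\operatorname{Var}_s\big[\mathbb E_{\xi,\xi'}\{F\,K(g,g')\}\big]\le C\,\mathbb E(K^2)/d^2. \tag{7}
$$

Let $c_{ij}$ be the coefficients of $K$ in the orthonormal Hermite basis, so that $c_{01}=0$. Let $\mathcal T$ map $F$ to the inner expectation in (7), viewed as a function of $(v,s)$. Then
$$
\mathcal T\mathcal T^*=\sum_{i,j}c_{ij}^2\,A_i\otimes A_j,
$$
where $A_i$ is the operator on $L^2$ of the sphere with kernel $\langle v,v'\rangle^i$.

Each $A_i$ is positive semidefinite, has trace one, and is scalar on each space of spherical harmonics. Let $\rho$ be one coordinate of a uniform unit vector. The eigenvalue of $A_i$ is $\mathbb E\rho^i$ on constants and $\mathbb E\rho^{i+1}$ on linear functions. On higher harmonics it is at most $C/d^2$, because those spaces have dimension at least $cd^2$.

Odd moments of $\rho$ vanish, $\mathbb E\rho^2=1/d$, and $\mathbb E\rho^4\le3/d^2$. Hence $\|A_i\|\le C/d$ for $i\ge1$. On mean-zero functions, $A_0=0$ and $\|A_j\|\le C/d^2$ for $j\ge2$. So on functions with mean zero in $s$, every $A_i\otimes A_j$ with $(i,j)\ne(0,1)$ has norm at most $C/d^2$. This proves (7).

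The claim applies to $\Psi$ because $\Psi$ is even. It applies to $\Phi$ because $\mathbb E\{\varphi(g')g'\}=0$. Any function $F(x,y)$ bounded by one has the form $F_0(x)+yF_1(x)$ with $|F_0|,|F_1|\le1$, and
$$
P_{v,s}(F)=(1-p)F(x_0,1)+\frac pZ\,\mathbb E\{1_A(F_0\Psi+rF_1\Phi)\}.
$$
Therefore $\mathbb E_v\operatorname{Var}_sP_{v,s}(F)\le Cp^2/d^2$.

Let $W$ consist of $v$ and the public randomness, and put $P_v=\mathbb E_sP_{v,s}$. The training channels $Q_i$ are independent of $(v,s)$, and their reports are independent given $(s,W)$. Lemma 9 and (6) give
$$
I(s;\text{training reports}\mid W)\le\sum_i\mathbb E\,\mathrm{KL}(Q_iP_{v,s}\|Q_iP_v)\le\frac{Cp^2N}{d^2}\le Cd^{1-\eta}. \tag{8}
$$

**Step 4: a fixed evaluation rarely reveals $s$.** Let $\mu_{v,s}$ be the signed measure of $P_{v,s}$, and define
$$
\mu_v(f)=(1-p)f(x_0)+\frac{pr}Z\,\mathbb E(1_Af\,\Phi_0).
$$
Since $\mathbb E\varphi=1$, we have $\mathbb E(|\Phi|-|\Phi_0|)=4\,\mathbb P(g\in J)\,\mathbb P(g'\le-1-\theta)>0$. Hence, for large $d$,
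$$
\|\mu_{v,s}\|-\|\mu_v\|\ge c\,pr. \tag{9}
$$
In particular, $\|\mu_v\|\le1$. By Gaussian symmetry,
$$
\mu_{v,s}(f)-\mu_v(f)=\frac{pr}Z\,\nu_s(f),\qquad \nu_s(f)=\mathbb E_{\xi'}\{\tilde f(\xi')\,h(\langle s,\xi'\rangle)\},
$$
where $\tilde f(\xi')=\mathbb E_\xi[1_A1_J(g)\{f(x)-f(-x)\}]$. The function $\tilde f$ does not depend on $s$ and is bounded by one. Thus $|\nu_s(f)|\le2$.

Call $f$ *revealing* if $|\nu_s(f)|>d^{-2}$. Fix $v$ and $f$, and suppose that $B=\{s:\nu_s(f)>d^{-2}\}$ has measure $b>0$. The Hermite expansion of $h$ gives
$$
|\mathbb E\{h(\langle s,\xi'\rangle)h(\langle s',\xi'\rangle)\}|\le4|\langle s,s'\rangle|^q.
$$
Average $\nu_s(f)$ over $s\in B$, apply Cauchy–Schwarz in $\xi'$, and use (4) with $u=d^{-\eta/4}$. We obtain
$$
d^{-4}\le4\,\mathbb E\big(|\langle s,s'\rangle|^q\mid s,s'\in B\big)\le4d^{-5}+8b^{-2}\exp(-d^{1-\eta/2}/2).
$$
The same argument applies to $-f$. For large $d$, a fixed $f$ is therefore revealing with probability at most $b_0=\exp(-d^{1-\eta/2}/5)$ over $s$.

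**Step 5: combining the stages.** Consider a reference experiment in which the training reports are genuine and the evaluation reports are generated from $\mu_v$. Let $\Omega$ consist of $W$, all reports and the output. By (8) and data processing, $I(s;\Omega)\le Cd^{1-\eta}$.

Let $E$ be the event that the output is revealing, or that more than $nd^{-4}$ of the evaluated classifiers are revealing. If $s$ and $\Omega$ were independent, Markov's inequality would bound its probability by $(1+d^4)b_0$. Data processing applied to the indicator of $E$ gives
$$
\mathbf P_0(E)\le\frac{I(s;\Omega)+\log2}{-\log\{(1+d^4)b_0\}}\le Cd^{-\eta/2}.
$$

Outside $E$, the quantity in Lemma 10 satisfies $V\le5\tau^2(p/Z)^2nd^{-4}\le C/d$, by (6). Apply that lemma with $\Delta=C/d$, conditionally on $s$, $W$ and the training reports, and then average. In the true experiment, the output is revealing with probability at most $Cd^{-\eta/2}\le1/2$. When it is not revealing, (9) gives
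$$
2\,\mathcal E(\hat f)\ge\|\mu_{v,s}\|-\|\mu_v\|-Cpr\,d^{-2}\ge c\,pr.
$$
Substituting the choices of Step 2 and using $1/(6-2\eta)\le1/6+\eta$ proves both bounds. ∎

### A.5 Proof of Theorem 5

**Lower bounds.** Let $d=\lceil C_1\log N\rceil$ with $C_1$ large. Put $a=1/(6\sqrt d)$, $I=[-a,a]$ and $k(u)=\sin(\sqrt d\,u)/(\pi u)$. For $\psi$ supported on $I$, we have $\|k*\psi\|_\infty\le\|\psi\|_\infty/9$. By contraction, there is a solution of
$$
\psi=-1_I-1_{[-a/2,a/2]}+1_I\cdot(k*\psi),\qquad \|\psi\|_\infty\le9/4.
$$
Put $h=\psi-k*\psi$ and $\varphi=1+h$. Then $\varphi=-1$ for $|u|\le a/2$, $\varphi=0$ on the rest of $I$, and $\varphi\in[3/4,5/4]$ outside $I$. The Fourier transform of $h$ vanishes on $(-\sqrt d,\sqrt d)$ and is bounded by $\|\psi\|_1\le1$.

For standard normal $g,g'$ with correlation at most $1/2$ in absolute value, Plancherel's identity gives
$$
|\mathbb E\,h(g)h(g')|\le\Big(\int_{|\omega|\ge\sqrt d}e^{-\omega^2/4}\,d\omega\Big)^2\le Ce^{-d/4}.
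$$
For any correlation the left side is at most $4$. Let $s$ be a uniform unit vector, $\xi\sim\mathcal N(0,I_d)$ and $g=\langle s,\xi\rangle$. Apply Schur's test to the kernel $\mathbb E_\xi\{h(\langle s,\xi\rangle)h(\langle s',\xi\rangle)\}$ and use (4). This shows that
$$
\mathbb E_s\big[\mathbb E_\xi\{F(\xi)h(g)\}\big]^2\le Ce^{-d/8}\qquad\text{whenever }|F|\le1. \tag{10}
$$

On $A=\{\|\xi\|^2\le4d\}$, define the following vectors of norm at most one in $\mathbb R^{d^2+1}$:
$$
x=\frac1{\sqrt2}\Big(\frac{\xi\xi^\top}{4d},\,1\Big),\qquad \beta_s=\frac1{\sqrt2}\Big(ss^\top,\,-\frac{a^2}{8d}\Big).
$$
Then $\langle\beta_s,x\rangle=(g^2-a^2/2)/(8d)$. Wherever $\varphi(g)\ne0$,
$$
\operatorname{sign}\{\varphi(g)\}\,\langle\beta_s,x\rangle\ge\max(g^2,a^2)/(32d). \tag{11}
$$

Let $m_s=\tanh(R\langle\beta_s,x\rangle/2)$ in the logistic case and $m_s=\operatorname{sign}\langle\beta_s,x\rangle$ in the margin case. Give $\xi$ the density $1_A\varphi(g)/(Zm_s)$ with respect to the Gaussian law, read as zero where $\varphi=0$. Give the label mean $m_s$. The normalizer $Z$ does not depend on $s$.

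In the margin case, $Z\le5/4$ and the margin is at least $1/(1152d^2)$. This is at least $\gamma$ when $\log N\le c\gamma^{-1/2}$. In the logistic case, (11) and $\mathbb E\{1/\max(g^2,a^2)\}\le C/a$ give $Z\le C(1+d^{3/2}/R)$.

In both cases the signed measure is $\mu_s(f)=\mathbb E\{1_A\varphi(g)f\}/Z$. Put $\mu_0(f)=\mathbb E(1_Af)/Z$. Then
$$
Z(\|\mu_s\|-\|\mu_0\|)=\mathbb E\{1_Ah(g)\}+2\,\mathbb P(A,\ |g|\le a/2)\ge c/\sqrt d.
$$
Indeed, the first term does not depend on $s$, so it is $O(e^{-d/16})$ by (10). For the second, Markov's inequality gives $\mathbb P(A\mid g)\ge2/3$ when $|g|\le1$. It follows that $\|\mu_0\|\le1$, and hence $Z\ge\mathbb P(A)\ge3/4$.

When the reports are generated from $\mu_0$, the queries and the output are independent of $s$. After averaging over $s$, (10) gives $\mathbf E_0V\le CNe^{-d/8}$ and $\mathbf E_0\,\mu_s(\hat f)\le\|\mu_0\|+Ce^{-d/16}$. By Lemma 10 and Jensen's inequality, the true average risk satisfies
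$$
2\,\mathbb E\,\mathcal E(\hat f)\ge\frac c{Z\sqrt d}-Ce^{-d/16}-C(Ne^{-d/8})^{1/3}.
$$
The first term is at least $c/d^2$, so it dominates when $C_1$ is large. The bounds on $Z$ give both lower bounds.

**Upper bound.** We may assume that $N$ is large. Put $q=\lfloor(\log N)/100\rfloor$ and $d=\lceil C_2q^5\rceil$ with $C_2$ large. Draw $\sigma=(\sigma_1,\dots,\sigma_d)$ as in Section 3.3.

The server maintains a distribution $p_t$ on $\{-1,1\}^d\times\{-1,1\}$, initially uniform. Define
$$
\nu_t(F)=\sum_{\sigma,y}p_t(\sigma,y)\,yF(\sigma),\qquad f_t(\sigma)=\operatorname{sign}\{p_t(\sigma,1)-p_t(\sigma,-1)\}.
$$
At step $t$, it draws $k$ uniformly from $\{0,\dots,2q\}$ and independent uniform indices $j_1,\dots,j_k\le d$. It has the classifier $F_t=f_t^{k+1}\sigma_{j_1}\cdots\sigma_{j_k}$ evaluated and receives $b_t$. It then updates $p_t$ by exponential weights with loss
$$
(\sigma,y)\mapsto\{\nu_t(F_t)-b_t/\tau\}\,yF_t(\sigma).
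$$
The output is $f_t$ for a uniformly random $t\le n$.

Exponential weights over $K$ points, with losses bounded by $B$, has regret at most $CB\sqrt{n\log K}$ against every fixed distribution (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Here $B=2/\tau$ and $K=2^{d+1}$. Against the true law of $(\sigma(X),Y)$, the conditional expected regret at step $t$ is $\{\nu_t(F_t)-\mu(F_t)\}^2$. So, for uniformly random $t$,
$$
\mathbb E\{\nu_t(F_t)-\mu(F_t)\}^2\le C\sqrt{d/N}. \tag{12}
$$

Consider the polynomial
$$
r(v)=\prod_{j=1}^q\Big(1-\frac v{\sin^2\{\pi j/(2q+1)\}}\Big),\qquad r(\sin^2\omega)=\frac{\sin\{(2q+1)\omega\}}{(2q+1)\sin\omega}.
$$
On $[0,1]$ it satisfies $r(v)^2\le1$ and $v\,r(v)^2\le q^{-2}$. For $v\ge0$ it satisfies $1\le r(-v)\le e^{5q\sqrt v}$. The last bound follows from $\sin\{\pi j/(2q+1)\}\ge2j/(3q)$ and $\prod_{j\ge1}(1+u^2/j^2)\le e^{\pi u}$ for $u\ge0$.

Condition on features with $\|w^\circ\|\le2R$, where $w^\circ$ corresponds to the true slope $\beta$. Put $u=\langle w^\circ,z\rangle/(2R)\in[-1,1]$ and $u_0=\langle\beta,x\rangle/(2R)$. Then $|m|\le R|u_0|$, and $m$ has the sign of $u_0$. For a classifier $f$, put $W_f=f\,r(fu)^2$. We claim that, pointwise,
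$$
|m|\,1\{fm<0\}+mW_f\le CRq^{-2}+2e^{10q}\,1\{|u-u_0|>q^{-2}\}. \tag{13}
$$
The left side never exceeds $2e^{10q}$, so suppose that $|u-u_0|\le q^{-2}$ and $m\ne0$.

- If $fm<0$, the left side is $|m|\{1-r(fu)^2\}$. This is nonpositive when $fu\le0$. Otherwise $|u_0|\le q^{-2}$, and it is at most $Rq^{-2}$.
- If $fm>0$, the left side is at most $R|u_0|\,r(v)^2$, where $v=fu$. When $v\ge0$, this is at most $R(v+q^{-2})r(v)^2\le2Rq^{-2}$. When $v<0$, both $|u_0|$ and $|v|$ are at most $q^{-2}$, which gives the bound $e^{10}Rq^{-2}$.

This proves (13). By the definition of $f_t$, we have $\nu_t(W_{f_t})\ge0$. Integrating (13) therefore gives
$$
\mathcal E(f_t)\le CRq^{-2}+2e^{10q}\,\mathbb P_X(|u-u_0|>q^{-2})+(\nu_t-\mu)(W_{f_t}).
$$

Write $u=d^{-1}\sum_ja_j\sigma_j$, where $d^{-1}\sum_ja_j^2\le1$. Write $r(v)^2=\sum_kc_kv^k$, where $\sum_k|c_k|=r(-1)^2\le e^{10q}$. Then
$$
W_{f_t}=\sum_{k=0}^{2q}c_k\,\mathbb E_{j_1,\dots,j_k}\big(a_{j_1}\cdots a_{j_k}\,f_t^{k+1}\sigma_{j_1}\cdots\sigma_{j_k}\big).
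$$
Apply Cauchy–Schwarz over the indices, followed by (12) and Lemma 8. We obtain
$$
\mathbb E\,\mathcal E(\hat f)\le CRq^{-2}+4e^{10q-cd/q^4}+e^{-cd}+Ce^{10q}\sqrt q\,(d/N)^{1/4}.
$$
Since $e^{10q}\le N^{1/10}$ and $C_2$ is large, this is at most $CR/\log^2N$. ∎

### A.6 Proof of Theorem 6

**Upper bound.** Repeat Section A.3 with the loss $\log(1+e^{-u})$. A client computes its gradient $u\in\mathbb R^d$, which has norm at most one, and reports
$$
b=\mathrm{RR}\{\operatorname{sign}\langle g,u\rangle\operatorname{sign}(\|u\|-U)\}.
$$
By (3), $\sqrt{\pi/2}\,bg/\tau$ is unbiased for $u$, so we may take $M=C\sqrt d/\tau$. The excess logistic risk is at most $C(R^2/d+R\sqrt{d/N})$.

The conditional logistic risk has derivative $-m/2$ at zero and second derivative at most $1/4$. The calibration inequality of Proposition 2 thus holds with the same proof. Take $d=\lceil(R^2N)^{1/3}\rceil$.

**Lower bound.** By decreasing $R$ if necessary, assume $R^4\le N$. Let $d$ be the least odd integer above $C_1(R^2N)^{1/3}$ with $C_1$ large, so that $d\ge R^2$. Take $X=\xi/\sqrt d$ with $\xi$ uniform on $\{-1,1\}^d$. Take the slope $Rs/\sqrt d$ with $s$ uniform on $\{-1,1\}^d$. Then $m_s=\tanh(\theta\langle s,\xi\rangle)$, where $\theta=R/(2d)$.

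Let $s^j$ be $s$ with coordinate $j$ flipped, and put $D_j=m_s-m_{s^j}$. In the Walsh basis,
$$
\mathbb E(D_jD_k)=4\sum_{S\ni j,k}\hat m_s(S)^2.
$$
Taking first and second differences of $\tanh$ bounds this by $4\theta^2$ for $j=k$ and by $4\theta^4$ for $j\ne k$. Since $d\theta^2\le1/4$, the Gram matrix has norm at most $5\theta^2$. Hence $\sum_j\{\mathbb E(FD_j)\}^2\le5\theta^2$ whenever $|F|\le1$.

By Lemma 9 and the chain rule, the transcript laws satisfy
$$
\sum_j\mathrm{KL}(\mathbf P_s\|\mathbf P_{s^j})\le55N\theta^2\le d/2.
$$
Pinsker's inequality, applied to each pair $(s,s^j)$, shows that every estimator of $s$ gets at least $d/4$ coordinates wrong on average.

Use the estimator $\hat s_j=\operatorname{sign}\mathbb E_\xi(\hat f\,\xi_j)$. The Bayes rule $f_s=\operatorname{sign}\langle s,\xi\rangle$ satisfies $s_j\,\mathbb E(f_s\xi_j)\ge(2d)^{-1/2}$ by Khintchine's inequality. Bessel's inequality gives
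$$
4\,\mathbb P_\xi(\hat f\ne f_s)\ge\#\{j:\hat s_j\ne s_j\}/(2d).
$$
So $\hat f\ne f_s$ with average probability at least $1/32$.

Because $d$ is odd, $\mathbb P(|\langle s,\xi\rangle|\le u)\le2u/\sqrt d$ for all $u>0$. Taking $u=\sqrt d/128$ shows that the average excess risk is at least
$$
\tanh(\theta\sqrt d/128)/64\ge cR/\sqrt d\ge cR^{2/3}N^{-1/6}.\qquad∎
$$

### A.7 Proof of Corollary 7

We adapt the connection between weak learning and margins from Feldman (2008). Run the given protocol with independent fair signs in place of the reports. Let $\Lambda$ be the law of a classifier that is the output with probability $1/2$ and a uniformly chosen query otherwise. This law does not depend on the data.

For a distribution labeled by a member of $\mathcal C$, put $\delta^2=\mathbb E_{f\sim\Lambda}\,\mu(f)^2\le1$. Lemma 10 with $\mu_0=0$ gives
$$
2a\le\sqrt2\,\delta+4(n_0\delta^2)^{1/3}\le6(n_0\delta^2)^{1/3}.
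$$
Thus $\delta\ge\gamma:=(a/3)^{3/2}n_0^{-1/2}$.

Map $x$ to the unit vector $\psi(x)=(f\mapsto f(x))$ in $L^2(\Lambda)$, so that $\delta=\|\mathbb E\{Y\psi(X)\}\|$. The bound on $\delta$ holds for every covariate distribution. For each target $f^*\in\mathcal C$, the convex hull of the points $f^*(x)\psi(x)$ is therefore at distance at least $\gamma$ from the origin. Its point of least norm, once normalized, separates the data with margin $\gamma$. Apply Theorem 3(c) to $\psi(X)$. ∎
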